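# A Spectral Proximal Method for Byzantine-Robust Distributed Learning: Optimal Error for Any Number of Byzantine Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed stochastic learning with $r$ regular and $q$ Byzantine workers, where the local losses are strongly convex, smooth, and otherwise unrelated. Lin, Li and Ling proved that a stochastic ADMM has total squared error $O(1/k)+O(\lambda^2q^2)$ after $k$ iterations, where $\lambda$ bounds the entries of the local gradients at the solution. Under the same assumptions, we give a polynomial-time method whose mean squared error per regular worker, for known $q$, is at most $\|\Sigma\|_{(q/r)}/\mu^2+O(1/k)$. Here $\mu$ is the strong convexity constant, $\Sigma$ is the covariance of the regular gradients at the solution, and $\|\Sigma\|_{(q/r)}$ is the sum of its $q/r$ largest eigenvalues. The bound holds for every $q$, including a Byzantine majority, and its limit has no dimension or condition-number factor. The limit is exactly minimax for $q<r$ and minimax within a factor $4$ otherwise. Among methods that are exact when $\Sigma=0$, it is always optimal within a factor $1-1/r$. If only $\lambda$ is known, a variant reduces the workers' total limiting error from $O(\lambda^2q^2)$ to $O(\lambda^2\min\{q,r\})$.

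## 1. Introduction

Federated learning fits a model to data that remain on many workers, with a master combining their updates. The master cannot inspect the data, so it cannot verify the updates. In the Byzantine model [2], an unknown set of $q$ of the $m$ workers collude and send whatever they like, while the other $r$ follow the protocol. When the data are heterogeneous, an attacker can pose as a regular worker with unusual data, and some error persists however long the algorithm runs.

Our starting point is Theorem 1 of Lin, Li and Ling [1], which bounds this error by $O(\lambda^2q^2)$ for strongly convex losses. That theorem allows any value of $q$, and it measures the distance from every regular worker's own model to the common solution. We determine how small this distance can be made.

**Related works.** RSA [3] and the stochastic ADMM [1] tie the local models to the master's model by a total variation penalty. Their error bounds are quadratic in $q$ and linear in the dimension.

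Most later work aggregates gradients robustly and assumes $q<m/2$. Under uniformly bounded gradient dissimilarity, the optimal squared error is of order $q/m$ times the dissimilarity when $q/m$ is bounded away from $1/2$ [4, 5, 6]. Spectral rules replace the dissimilarity by the top eigenvalue of the gradient covariance [10]. Under the weaker $(G,B)$-dissimilarity condition, tight bounds appear in [7, 8] and accelerated methods in [9]. These results need strong convexity only of the aggregate loss. In the setting of [1], however, $B^2$ can be of the order of the condition number $\kappa$. They then require $q/m=O(1/\kappa)$, or $q/m=O(\kappa^{-3/2})$ with acceleration [9].

With a Byzantine majority, known methods return a list of models or use trusted data at the master [11, 12, 13]. The closest in spirit is that of Charikar, Steinhardt and Valiant [11]. It assigns one parameter vector to each data source, couples them by a semidefinite program, and uses a spectral bound on the gradients over the whole domain. Ky Fan norms and subspaces of dimension $O(m/r)$ are used for list decoding in [12]. Robust personalized learning [14, 15, 16] also gives each worker its own output, but evaluates it on that worker's own task.

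**Our contributions.**

(i) We construct a proximal step for the master that satisfies one inequality simultaneously for all possible sets of regular workers. It is computable in polynomial time (Proposition 1).

(ii) We prove last-iterate convergence at rate $O(1/k)$, with an accelerated initial phase, to an error of $\|\Sigma\|_{(q/r)}/\mu^2$ per worker. There is no restriction on $q$ and no dissimilarity assumption (Theorem 1 and Corollary 1). We also treat unknown $q$ (Corollary 2).

(iii) We prove matching lower bounds for every covariance matrix (Theorem 2).

## 2. Problem Formulation

Let $\mathcal R$ be the set of regular workers, with $|\mathcal R|=r=m-q$. Worker $i\in\mathcal R$ has the loss $F_i(x)=\mathbb E[F(x,\xi_i)]$, and the master knows a regularizer $f_0$. The target is
$$x^*=\arg\min_{x\in\mathbb R^d}\ \sum_{i\in\mathcal R}F_i(x)+f_0(x).$$
Byzantine messages may depend on all losses and on all past and current samples.

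Write $g_i=F_i'(x^*)$ and
$$\bar g=\frac1r\sum_{i\in\mathcal R}g_i=-\frac{f_0'(x^*)}r,\qquad \Sigma=\frac1r\sum_{i\in\mathcal R}(g_i-\bar g)(g_i-\bar g)^\top,\qquad \lambda_0=\max_{i\in\mathcal R}\|g_i\|_\infty .$$
Then $\operatorname{tr}\Sigma+\|\bar g\|^2\le d\lambda_0^2$. Let $x_0^k$ and $x_i^k$ be the models of the master and of worker $i$ at time $k$. For a penalty parameter $\lambda\ge\lambda_0$, Theorem 1 of [1] gives
$$\mathbb E\|x_0^k-x^*\|^2+\sum_{i\in\mathcal R}\mathbb E\|x_i^k-x^*\|^2=O(1/k)+O(d\lambda^2q^2).\tag{1}$$

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the spectral norm, and $(\cdot)_+$ for the positive part. Let $M\succeq0$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. For real $\tau>0$, its Ky Fan norm is
$$\|M\|_{(\tau)}=\sum_{l\le\lfloor\tau\rfloor}\sigma_l+(\tau-\lfloor\tau\rfloor)\sigma_{\lfloor\tau\rfloor+1}=\max\{\operatorname{tr}(WM):0\preceq W\preceq I,\ \operatorname{tr}W\le\tau\}.\tag{2}$$
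It is concave in $\tau$ and at most $\min\{\tau\|M\|_{\rm op},\operatorname{tr}M\}$.

## 3. Algorithm Development

The method has three design parameters:

- An integer $n$ with $1\le n\le m-1$, intended as a lower bound on $r$. We put $\tau=m/n-1$.
- The share $\omega\ge0$ of the regularizer assigned to each worker. We put $f_i=F_i+\omega f_0$.
- A penalty $\Lambda\ge0$, which lets the error adapt to the actual value of $q$.

When $q$ is known, we take $n=r$, $\omega=1/r$ and $\Lambda=0$.

**Worker updates.** Let $\mu$ be a common strong convexity constant of the $f_i$, and let $\theta_k\in(0,1]$ be stepsizes. Starting from $w_i^0=x_i^0$, worker $i$ computes
$$v_i^k=(1-\theta_k)w_i^k+\theta_kx_i^k,\qquad y_i^k=(1-\theta_k)x_i^k+\theta_k\Big(v_i^k-\frac{F'(v_i^k,\xi_i^k)+\omega f_0'(v_i^k)}\mu\Big).\tag{3}$$
It sends $y_i^k$, receives $x_i^{k+1}$, and sets
$$w_i^{k+1}=(1-\theta_k)w_i^k+\theta_kx_i^{k+1}.\tag{4}$$
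This is a version of the accelerated scheme of Ghadimi and Lan [17]. The master can track $v_i^k$ and add the $f_0$ term itself, so the workers need not know $f_0$.

**Master update.** The master receives $Y=[y_1,\dots,y_m]$ and returns $X=[x_1,\dots,x_m]$. We represent a candidate regular set $S$, with $|S|\ge n$, by the matrix $U_S=\mathbf 1_S\mathbf 1_S^\top/|S|$. All these matrices lie in the compact convex set
$$\mathcal U=\{U\in\mathbb R^{m\times m}:\ U\succeq0,\ \operatorname{tr}U=1,\ U_{ij}\ge0,\ nU_{ii}\le(U\mathbf 1)_i\le1\ \text{ for all }i,j\}.$$
For $U\in\mathcal U$, let $D=\operatorname{diag}(U\mathbf 1)$. Let $\mathcal W=\{W\in\mathbb R^{d\times d}:0\prec W\preceq I,\ \operatorname{tr}W\le\tau\}$, and define
$$\begin{aligned}\Phi(X,W;U)={}&\theta\operatorname{tr}\big[(W^{-1}-I)X(D-U)X^\top\big]+2\operatorname{tr}\big[(X-Y)(D-U)X^\top\big]\\&+\frac1\theta\operatorname{tr}\big[(X-Y)U(X-Y)^\top\big]+\theta\Lambda\Big(\operatorname{tr}W-\frac{m-\operatorname{tr}D}n\Big).\end{aligned}$$
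Given a tolerance $\varepsilon>0$, the master finds $X\in\mathbb R^{d\times m}$ and $W\in\mathcal W$ such that
$$\max_{U\in\mathcal U}\Phi(X,W;U)\le\varepsilon.\tag{5}$$

The matrix $W$ marks the directions, $\tau$ in total, along which the local models may disagree freely. The penalty in $W^{-1}$ is the variational form of the spectral $k$-support norm [18], and $\mathcal U$ resembles the Peng–Wei relaxation of clustering [19].

**Proposition 1 (Spectral proximal step).** *For every $Y$, $\theta\in(0,1]$ and $\varepsilon>0$, problem (5) has a solution. For rational data, a solution can be computed in time polynomial in $m$, $d$, the input length and $\log(1/\varepsilon)$.*

*Every solution has the following property. Let $|S|\ge n$, let $z\in\mathbb R^d$, and let $H\in\mathbb R^{d\times|S|}$ satisfy $H\mathbf 1=0$. Let $X_S$ and $Y_S$ consist of the columns indexed by $S$, and put $E=X_S-z\mathbf 1^\top$. Then*
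$$2\langle X_S-Y_S-\theta H,\,E\rangle\le\theta\|E\|^2+\theta\Big(\frac{m-|S|}n\Lambda+\big\|(HH^\top-\Lambda I)_+\big\|_{(\tau)}\Big)+\varepsilon.\tag{6}$$

*Proof.* See Appendix A. ∎

The proof exchanges the minimum and the maximum, as Blanc [20] does for robust classification. For intuition, suppose the regular set and the target were random. The best reply to worker $i$ would be the conditional mean of the target given that $i$ is regular. This conditional expectation operator has squared Hilbert–Schmidt norm $m/r$. Constants use one unit, which leaves $q/r$ for disagreement.

**The master's own model.** The model $x_0$ is only an output and does not affect the iteration. If $n\le m/2$, we set $x_0=\arg\min f_0$. Otherwise we use the following rule.

**Proposition 2 (Master's model).** *Suppose $n>m/2$. Given $X$ and $\varepsilon>0$, one can compute in polynomial time a point $x_0$ such that, for all $|S|\ge n$ and $z\in\mathbb R^d$,*
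$$(1-\tau)|S|\,\|x_0-z\|^2\le\sum_{i\in S}\|x_i-z\|^2+\varepsilon .$$

*Proof.* See Appendix A. ∎

> **Algorithm 1: Byzantine-Robust Spectral Proximal Method**
>
> Fix $\varepsilon_0>0$. At each time $k=0,1,\dots$:
>
> **Master**
> 1. Form $x_0^k$ from $X^k$ as above, with tolerance $\varepsilon_0\theta_k^2$.
> 2. Collect $Y^k$, replacing missing messages by $0$.
> 3. Solve (5) with $\theta=\theta_k$ and $\varepsilon=\varepsilon_0\theta_k^2$ to obtain $X^{k+1}$.
> 4. Send $x_i^{k+1}$ to worker $i$.
>
> **Regular worker $i$**
> 1. Compute $y_i^k$ by (3) and send it.
> 2. Receive $x_i^{k+1}$ and apply (4).

As in [1], each worker evaluates one stochastic gradient and exchanges one vector in each direction per iteration.

## 4. Convergence Analysis

We use the three assumptions of [1].

**Assumption 1 (Strong convexity).** Each $F_i$, $i\in\mathcal R$, is $\mu_i$-strongly convex, and $f_0$ is $\mu_0$-strongly convex.

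**Assumption 2 (Lipschitz continuous gradients).** Each $F_i'$, $i\in\mathcal R$, is $L_i$-Lipschitz, and $f_0'$ is $L_0$-Lipschitz.

**Assumption 3 (Bounded variance).** Each sample $\xi_i^k$ is independent of the history before time $k$. The vector $F'(x,\xi_i^k)$ has mean $F_i'(x)$ and variance at most $\delta_i^2$.

Put $\mu_w=\min_{i\in\mathcal R}\mu_i$, $\mu=\mu_w+\omega\mu_0$, $L=\max_{i\in\mathcal R}L_i+\omega L_0$ and $\kappa=L/\mu$. Any known lower bound on $\mu$ and upper bound on $L$ may be used instead.

### 4.1. Main Results

**Theorem 1 ($O(1/k)$-convergence).** *Let Assumptions 1–3 hold, and let $n\le r$. Fix an integer $k_0\ge0$ and take $\theta_k=4/(8\sqrt\kappa+(k-k_0)_+)$. Define*
$$\Gamma=\frac qn\Lambda+\Big\|\Big(\frac{r\Sigma}{\mu^2}-\Lambda I\Big)_+\Big\|_{(\tau)},\qquad b=\frac{\sqrt r\,|1-\omega r|\,\|\bar g\|}\mu,\qquad\Delta=\big(b+\sqrt{b^2+\Gamma}\big)^2,$$
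*and $N=\varepsilon_0+2\mu^{-2}\sum_{i\in\mathcal R}\delta_i^2$. Then, for every attack and every $k\ge k_0$,*
$$\sum_{i\in\mathcal R}\mathbb E\|x_i^k-x^*\|^2\le\Delta+\frac{16N}{k-k_0+4\sqrt\kappa}+\frac{64\kappa^2e^{-k_0/(4\sqrt\kappa)}}{(k-k_0+4\sqrt\kappa)^2}\sum_{i\in\mathcal R}\|x_i^0-x^*\|^2.\tag{7}$$

*Proof.* See Appendix C. ∎

The proof needs only $\mu>0$. With $\omega>0$, it therefore also covers merely convex local losses, such as the softmax losses in the experiments of [1]. The following corollaries are proved in Appendix D.

**Corollary 1 (Known $q$).** *Let $q\ge1$, $n=r$, $\omega=1/r$ and $\Lambda=0$. Then*
$$\frac1r\sum_{i\in\mathcal R}\mathbb E\|x_i^k-x^*\|^2\le\frac{\|\Sigma\|_{(q/r)}}{\mu^2}+O(1/k).\tag{8}$$
*In particular, $\Delta\le\min\{q,r\}\,d\lambda_0^2/\mu^2$. The master's model satisfies*
$$\mathbb E\|x_0^k-x^*\|^2\le\begin{cases}\dfrac q{r-q}\dfrac{\|\Sigma\|_{\rm op}}{\mu^2}+O(1/k),&q<r,\\[2mm] r^2\|\bar g\|^2/\mu_0^2,&q\ge r.\end{cases}$$

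Corollary 1 uses $q$ but no bound on the heterogeneity. The ADMM of [1] uses $\lambda\ge\lambda_0$ but not $q$. We also improve (1) with that information.

**Corollary 2 (Unknown $q$).** *Let $m\ge3$ and let $\lambda\ge\lambda_0$ be known. A variant of Algorithm 1, with two stochastic gradients per worker and iteration, outputs models $\hat x_i^k$ such that, simultaneously for all $0\le q<m$,*
$$\sum_{i\in\mathcal R}\mathbb E\|\hat x_i^k-x^*\|^2\le16\min\{q,r\}\frac{d\lambda^2}{\mu_w^2}+O(1/k).$$
*The master's error is at most $8(q/r)d\lambda^2/\mu_w^2+O(1/k)$ if $q\le m/3$, and at most $36q^2d\lambda^2/\mu_0^2$ otherwise.*

With mini-batches, the sampling error also benefits from collaboration when $q\ll r$.

**Corollary 3 (Mini-batches).** *In the setting of Corollary 1, suppose each stochastic gradient averages $s$ independent samples, drawn independently across workers. Put $\nu=\sum_{i\in\mathcal R}\delta_i^2/(s\mu^2)$. Then (7) also holds with $\Delta=(\sqrt\Gamma+\sqrt{q\nu/r})^2$ and $N=\varepsilon_0+2\nu/r$.*

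We now show that Corollary 1 is optimal. The *workers' limiting error* is $\limsup_k\sum_{i\in\mathcal R}\mathbb E\|x_i^k-x^*\|^2$, and the master's is defined in the same way. Note that $\Sigma$ always has rank at most $r-1$.

**Theorem 2 (Lower bounds).** *Fix $q,r\ge1$ and $\mu_0,\mu_w>0$, and put $\mu=\mu_w+\mu_0/r$. Fix a $d\times d$ matrix $M\succeq0$ of rank at most $r-1$, and put $\Delta_M=r\|M\|_{(q/r)}/\mu^2$. Consider any randomized algorithm. It may know these parameters and use unlimited computation and communication. Each bound below holds on some noiseless quadratic instance with $\Sigma\preceq M$.*

*(a) If $q<r$, the workers' limiting error is at least $\Delta_M$, and the master's is at least $\Delta_M/(r-q)$.*

*(b) If $q\ge r$, the workers' limiting error is at least $\Delta_M/4$.*

*(c) If the workers' limiting error is zero on all instances with $\Sigma=0$, then it is at least $(1-1/r)\Delta_M$ on some instance. Write $q=jr+c$ with $0\le c<r$. The factor $1-1/r$ can be removed if $j+c<r$ or $j\ge r-1$, and hence whenever $r$ divides $q$.*

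*(d) If $q\ge r$, the master's limiting error is at least $r^2\|\bar g\|^2/\mu_0^2$, even with $\Sigma=0$ and any prescribed value of $\|\bar g\|$.*

*Proof.* See Appendix E. ∎

Thus, once $q\ge r$, the master can do no better in the worst case than minimizing its own regularizer. The workers' error (8) passes through $q=r$ with no such transition.

### 4.2. Comparison with Earlier Methods: A Case Study

The table lists guaranteed limiting errors per regular worker, with strong convexity constants of order one. Here $\Sigma(x)$ is the covariance of the regular gradients at $x$, and $G^2\ge\operatorname{tr}\Sigma$ is the additive constant in $(G,B)$-dissimilarity.

| Method | Admissible $q$ | Error per worker |
|---|---|---|
| RSA, ADMM [3, 1] | any | $O(d\lambda^2q^2/r)$ |
| Robust aggregation [7, 8, 9] | $O(m/\kappa)$ in the worst case | $O((q/m)G^2)$ |
| Spectral aggregation [10] | $q/m$ bounded below $1/2$ | $O((q/m)\sup_x\Vert\Sigma(x)\Vert_{\rm op})$ |
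| Training alone | any | $O(\operatorname{tr}\Sigma+\Vert\bar g\Vert^2)$ |
| Corollary 1 | any | $\Vert\Sigma\Vert_{(q/r)}/\mu^2$ |

The supremum in the third row is infinite already for quadratic losses with different Hessians.

**Example 1.** Let $r\ge2$ be a power of two and $d=r-1$. Let $h_1,\dots,h_r\in\{\pm1\}^d$ be the rows of a Hadamard matrix with its all-ones column deleted. For an unknown $p\in\{\pm1\}^d$, take $F_i(x)=\frac12\|x-p-h_i\|^2$ and $f_0(x)=\frac12\|x\|^2$. Then $\Sigma=I$ and $1\le\lambda_0\le2$.

Suppose 90% of the workers are Byzantine, so that $q=9r$. Training alone has error of order $d$ per worker, and the bound (1) is of order $d^2$ per worker. The limit in (8) is at most $9$, for every $d$. It is unchanged if the losses are replaced by any smooth $1$-strongly convex functions with the same gradients at $x^*$.

Explicit constants can be compared as well. The limiting constant $c_1/c_0$ in Appendix C of [1] is at least $9d\lambda^2q^2/(\mu_0\mu_w)$. In Corollary 1 we have $\mu^2\ge\max\{\mu_w^2,4\mu_0\mu_w/r\}$. Hence even the crude estimate $\Delta\le qd\lambda_0^2/\mu^2$ is no larger than that constant whenever $\mu_0\le9q\mu_w$ or $q\ge r/36$. Outside these ranges, the constant of [1] can be smaller when $\|\Sigma\|_{\rm op}$ is comparable to $d\lambda_0^2$. This is consistent with Theorem 2, which concerns bounds in terms of $\Sigma$.

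## 5. Conclusions

For strongly convex local losses, the cost of $q$ Byzantine workers to $r$ regular workers is governed by the top $q/r$ eigenvalues of the gradient covariance at the solution. Algorithm 1 reaches this error at rate $O(1/k)$ for every $q$.

Our optimality claims concern the limiting error and not the constants in the vanishing terms. The master's step takes polynomial time but is much more expensive than the ADMM step of [1], and we have not tested it numerically. Finding a fast solver for (5) remains open.

## Appendix A. Proofs of Propositions 1 and 2

We use two standard results.

- *Minimax theorem* [21]. A continuous convex–concave function on a product of compact convex sets satisfies $\min\max=\max\min$.
- *Ellipsoid method* [22]. Consider a convex body with a membership test and known inner and outer balls, and a convex Lipschitz function that can be evaluated to any accuracy. The function can be minimized to accuracy $\varepsilon$ with work polynomial in the dimension and in the bit sizes of the balls, the Lipschitz constant and $\varepsilon$.

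For fixed $U\in\mathcal U$, an index with $D_{ii}=0$ has a zero row and column in both $U$ and $D$. We delete such indices whenever $D$ is inverted. The symbol $m$ keeps its original value.

**Lemma 1.** *Let $K=D^{-1/2}UD^{-1/2}$, $u=D^{1/2}\mathbf 1/\sqrt{\operatorname{tr}D}$ and $K_0=K-uu^\top$. Then $Ku=u$, $0\preceq K_0\preceq K\preceq I$, and*
$$\operatorname{tr}K_0\le\frac{m-\operatorname{tr}D}n\le\tau.$$

*Proof.* The matrix $D-U$ is the Laplacian of a graph with nonnegative weights. So $0\preceq U\preceq D$, that is, $0\preceq K\preceq I$. Since $U\mathbf 1=D\mathbf 1$, the unit vector $u$ satisfies $Ku=u$, and hence $K_0\succeq0$. Using $\operatorname{tr}U=1$, $U_{ii}/D_{ii}\le1/n$ and $D_{ii}\le1$, we get
$$\operatorname{tr}K_0=\sum_i\frac{U_{ii}}{D_{ii}}-\sum_iU_{ii}=\sum_i\frac{U_{ii}}{D_{ii}}(1-D_{ii})\le\frac{m-\operatorname{tr}D}n.$$
Finally, $\operatorname{tr}D\ge n\operatorname{tr}U=n$. ∎

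**Lemma 2.** *Let $0\preceq K_0\preceq I$, and let $B$ be a matrix of compatible size with $d$ rows. There is $W_0$ with $0\preceq W_0\preceq I$ and $\operatorname{tr}W_0\le\operatorname{tr}K_0$ such that $\operatorname{tr}(W^{-1}BK_0B^\top)\le\|B\|^2$ for every positive definite $W\succeq W_0$.*

*Proof.* Let $C=BK_0^{1/2}$ have the compact singular value decomposition $P_1TP_2^\top$, and put $Q=P_1P_2^\top$. Then $\|Q\|_{\rm op}\le1$ and
$$C=QC^\top Q=C_1C_2,\qquad C_1=QK_0^{1/2},\quad C_2=B^\top Q.$$
The matrix $W_0=C_1C_1^\top=QK_0Q^\top$ satisfies the stated constraints. If $W\succeq W_0$ is positive definite, then $C_1^\top W^{-1}C_1\preceq I$. Therefore $\operatorname{tr}(C^\top W^{-1}C)\le\|C_2\|^2\le\|B\|^2$. ∎

**Proof of Proposition 1.**

**Step 1: a reply to a fixed $U$.** Put
$$A=YD^{1/2}\big(\theta I+(1-\theta)K\big)^{-1},\qquad X=AKD^{-1/2},\qquad B=A(K-K^2)^{1/2},$$
with $x_i=0$ at deleted indices. Then
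$$XD^{1/2}=AK,\qquad (X-Y)D^{1/2}=-\theta A(I-K),\qquad D-U=D^{1/2}(I-K)D^{1/2}.$$
The first three terms of $\Phi$ therefore sum to
$$\theta\operatorname{tr}\big[(W^{-1}-I)AK^2(I-K)A^\top\big]-\theta\operatorname{tr}\big[AK(I-K)^2A^\top\big]=\theta\big(\operatorname{tr}(W^{-1}BKB^\top)-\|B\|^2\big).$$
Since $Bu=0$, we may replace $K$ by $K_0$ in the last expression.

Take $W_0$ from Lemma 2. Let $\gamma=\min\{1,\tau/d\}$ and $t\in(0,1/2]$, and set $W=(1-t)W_0+t\gamma I$. By Lemma 1, $W\in\mathcal W$ and $\operatorname{tr}W\le(m-\operatorname{tr}D)/n+t\tau$. Lemma 2, applied to $W/(1-t)$, gives $\operatorname{tr}(W^{-1}BK_0B^\top)\le(1+2t)\|B\|^2$. Also $\|B\|\le\|A\|/2\le\|Y\|/(2\theta)$, because $D\preceq I$. Hence
$$\Phi(X,W;U)\le t\big(\|Y\|^2/\theta^2+\Lambda\tau\big).$$
Fix $t$ of polynomial bit size, independent of $U$, so that the right side is at most $\varepsilon/2$.

**Step 2: a uniform bound on the reply.** The matrix $P=UD^{-1}=D^{1/2}KD^{-1/2}$ is column-stochastic, and $X=Y(\theta I+(1-\theta)P)^{-1}P$. The matrix $\theta I+(1-\theta)P$ has eigenvalues in $[\theta,1]$, so its determinant is at least $\theta^m$. It is also column-stochastic, so its minors are at most $1$ in absolute value by Hadamard's inequality. By Cramer's rule, the entries of its inverse are at most $\theta^{-m}$ in absolute value. This bound survives right multiplication by $P$, and so $\|X\|\le m\theta^{-m}\|Y\|$.

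All replies from Step 1 thus lie in the compact convex set
$$\mathcal C=\{(X,W):\ \|X\|\le1+m\theta^{-m}\|Y\|,\ \ t\gamma I\preceq W\preceq I,\ \ \operatorname{tr}W\le\tau\}.$$

**Step 3: existence and computation.** The function $\Phi$ is affine in $U$. Its nonlinear terms in $(X,W)$ are
$$\theta\operatorname{tr}[W^{-1}X(D-U)X^\top],\qquad(2-\theta)\operatorname{tr}[X(D-U)X^\top],\qquad\theta^{-1}\operatorname{tr}[XUX^\top].$$
Since $D-U\succeq0$ and $U\succeq0$, the first is a jointly convex matrix-fractional function and the others are convex quadratics. The minimax theorem gives $\min_{\mathcal C}\max_{\mathcal U}\Phi\le\varepsilon/2$.

The set $\mathcal C$ contains a ball around $(0,\frac34\gamma I)$. Within the hyperplane $\operatorname{tr}U=1$, the set $\mathcal U$ contains a ball around $\frac1m\big((1-\frac1{2m})\mathbf 1\mathbf 1^\top+\frac1{2m}I\big)$. The inner and outer radii, and the Lipschitz constant of $\Phi$ on $\mathcal C\times\mathcal U$, have polynomial bit size. The ellipsoid method therefore evaluates $\max_{\mathcal U}\Phi$ to any accuracy, and minimizes it over $\mathcal C$ to accuracy $\varepsilon/2$, in polynomial time.

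**Step 4: the inequality.** Let $\bar x$ and $\bar y$ be the column means of $X_S$ and $Y_S$, and put $\tilde X=X_S-\bar x\mathbf 1^\top$. For $U=U_S$, the matrix $D-U$ is the centering projection on $S$. So (5) gives
$$\theta\operatorname{tr}(\tilde X^\top W^{-1}\tilde X)-\theta\|\tilde X\|^2+2\langle X_S-Y_S,\tilde X\rangle+\frac{|S|}\theta\|\bar x-\bar y\|^2\le\varepsilon+\theta\Lambda\Big(\frac{m-|S|}n-\operatorname{tr}W\Big).\tag{9}$$
We have $E=\tilde X+(\bar x-z)\mathbf 1^\top$ and $\|E\|^2=\|\tilde X\|^2+|S|\|\bar x-z\|^2$. Young's inequality and $H\mathbf 1=0$ yield
$$\begin{aligned}2\langle X_S-Y_S,E\rangle&\le2\langle X_S-Y_S,\tilde X\rangle+\frac{|S|}\theta\|\bar x-\bar y\|^2+\theta\big(\|E\|^2-\|\tilde X\|^2\big),\\-2\theta\langle H,E\rangle&=-2\theta\langle H,\tilde X\rangle\le\theta\operatorname{tr}(\tilde X^\top W^{-1}\tilde X)+\theta\operatorname{tr}(WHH^\top).\end{aligned}$$
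Add these and apply (9). By (2), $\operatorname{tr}[W(HH^\top-\Lambda I)]\le\|(HH^\top-\Lambda I)_+\|_{(\tau)}$, and (6) follows. ∎

**Proof of Proposition 2.** Here $\tau<1$. The function
$$\Phi_0(x_0;U)=\operatorname{tr}\big[(X-x_0\mathbf 1^\top)(U-\tau D)(X-x_0\mathbf 1^\top)^\top\big]$$
is linear in $U$. It is convex in $x_0$, because $\mathbf 1^\top(U-\tau D)\mathbf 1=(1-\tau)\operatorname{tr}D>0$.

For fixed $U$, take $x_0=XD\mathbf 1/\operatorname{tr}D$ and $A=(X-x_0\mathbf 1^\top)D^{1/2}$. Then $Au=0$, so $\Phi_0=\operatorname{tr}[A(K_0-\tau I)A^\top]\le0$ by Lemma 1. Arguing as in Step 3 on the ball $\|x_0\|\le1+\|X\|$, we can compute $x_0$ with $\max_{\mathcal U}\Phi_0\le\tau\varepsilon$.

At $U=U_S$ this reads $(1-\tau)|S|\|x_0-\bar x\|^2\le\tau(\|\tilde X\|^2+\varepsilon)$. The claim follows from
$$\|x_0-z\|^2\le\frac{\|x_0-\bar x\|^2}\tau+\frac{\|\bar x-z\|^2}{1-\tau}.\qquad∎$$

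## Appendix B. Supporting Lemma

For $i\in\mathcal R$, define
$$\psi_i(x)=\frac1\mu\big(f_i(x)-f_i(x^*)-\langle f_i'(x^*),x-x^*\rangle\big)-\frac12\|x-x^*\|^2 .$$
By Assumptions 1 and 2, $\psi_i$ is convex, its gradient is $(\kappa-1)$-Lipschitz, and $0\le\psi_i(x)\le\frac{\kappa-1}2\|x-x^*\|^2$.

**Lemma 3.** *Whatever the value of $x_i^{k+1}$, the updates (3) and (4) satisfy*
$$\psi_i(w_i^{k+1})\le(1-\theta_k)\psi_i(w_i^k)+\theta_k\langle\psi_i'(v_i^k),x_i^{k+1}-x^*\rangle+\frac{(\kappa-1)\theta_k^2}2\|x_i^{k+1}-x_i^k\|^2.$$

*Proof.* Drop the indices and mark time $k+1$ by $+$. We have
$$w^+-v=\theta(x^+-x)=(1-\theta)(w-v)+\theta(x^*-v)+\theta(x^+-x^*).$$
Substitute this into $\psi(w^+)\le\psi(v)+\langle\psi'(v),w^+-v\rangle+\frac{\kappa-1}2\|w^+-v\|^2$. By convexity, $\psi(v)+\langle\psi'(v),w-v\rangle\le\psi(w)$ and $\psi(v)+\langle\psi'(v),x^*-v\rangle\le\psi(x^*)=0$. ∎

## Appendix C. Proof of Theorem 1

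Write $\theta=\theta_k$. Define matrices with columns indexed by $i\in\mathcal R$:
$$E^k=[x_i^k-x^*],\quad J=[\psi_i'(v_i^k)],\quad H=\Big[\frac{g_i-\bar g}\mu\Big],\quad\Xi=\Big[\frac{F'(v_i^k,\xi_i^k)-F_i'(v_i^k)}\mu\Big].$$
Let $h=(1-\omega r)\bar g/\mu$. Then $H\mathbf 1=0$, $HH^\top=r\Sigma/\mu^2$, $\|h\mathbf 1^\top\|=b$, and $[f_i'(x^*)/\mu]=H+h\mathbf 1^\top$.

**Step 1: the master's side.** Since $v-f_i'(v)/\mu=x^*-\psi_i'(v)-f_i'(x^*)/\mu$, the update (3) gives
$$X^{k+1}_{\mathcal R}-Y^k_{\mathcal R}-\theta H=E^{k+1}-(1-\theta)E^k+\theta(J+\Xi+h\mathbf 1^\top).$$
Apply (6) with $S=\mathcal R$ and $z=x^*$, and use the identity
$$2\langle E^{k+1}-(1-\theta)E^k,E^{k+1}\rangle=(1+\theta)\|E^{k+1}\|^2-(1-\theta)\|E^k\|^2+(1-\theta)\|E^{k+1}-E^k\|^2.$$
For every choice of Byzantine messages, we obtain
$$\begin{aligned}&\|E^{k+1}\|^2+(1-\theta)\|E^{k+1}-E^k\|^2+2\theta\langle J+\Xi,E^{k+1}\rangle\\&\qquad\le(1-\theta)\|E^k\|^2+\theta\big(\Gamma+2b\|E^{k+1}\|\big)+\varepsilon_0\theta^2.\end{aligned}\tag{10}$$

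**Step 2: the workers' side.** Let $V^k=\|E^k\|^2+2\sum_{i\in\mathcal R}\psi_i(w_i^k)$. Then $\|E^k\|^2\le V^k$ and $V^0\le\kappa\|E^0\|^2$. Sum Lemma 3 over $\mathcal R$, double it, and add it to (10). The terms in $J$ cancel.

Because $\theta\le1/(2\sqrt\kappa)$, the coefficient of $\|E^{k+1}-E^k\|^2$ on the left is
$$1-\theta-(\kappa-1)\theta^2=1-\theta(1-\theta)-\kappa\theta^2\ge\tfrac12.$$
Also $-2\theta\langle\Xi,E^{k+1}-E^k\rangle\le\frac12\|E^{k+1}-E^k\|^2+2\theta^2\|\Xi\|^2$. Therefore
$$V^{k+1}\le(1-\theta)V^k+\theta\big(\Gamma+2b\sqrt{V^{k+1}}\big)+\theta^2\big(\varepsilon_0+2\|\Xi\|^2\big)-2\theta\langle\Xi,E^k\rangle.\tag{11}$$

**Step 3: a scalar recursion.** By definition, $\Delta=\Gamma+2b\sqrt\Delta$ and $\sqrt\Delta\ge2b$. Put $\rho=b/\sqrt\Delta\le1/2$, with $\rho=0$ if $b=0$. The tangent bound for the square root gives $\Gamma+2b\sqrt V\le\Delta+\rho(V-\Delta)$ for all $V\ge0$. So (11) implies
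$$(1-\rho\theta)(V^{k+1}-\Delta)\le(1-\theta)(V^k-\Delta)+\theta^2\big(\varepsilon_0+2\|\Xi\|^2\big)-2\theta\langle\Xi,E^k\rangle.$$
By induction, every $V^k$ is integrable. The matrix $E^k$ and the points $v_i^k$ are determined before the samples at time $k$ are drawn, so $\mathbb E\langle\Xi,E^k\rangle=0$. With $\beta_k=(\mathbb EV^k-\Delta)_+$, we get
$$(1-\theta_k/2)\beta_{k+1}\le(1-\theta_k)\beta_k+\theta_k^2N.\tag{12}$$

**Step 4: solving the recursion.** Let $a=8\sqrt\kappa\ge8$. For $k<k_0$ we have $\theta_k=4/a$. The recursion (12) then has fixed point $8N/a$ and contraction factor at most $1-2/a$. Hence
$$\beta_{k_0}\le e^{-2k_0/a}V^0+8N/a.$$
For $k\ge k_0$, put $t=a+k-k_0$, so that $\theta_k=4/t$. Multiplying (12) by $t(t-3)$ gives
$$(t-2)(t-3)\beta_{k+1}\le(t-3)(t-4)\beta_k+16N.$$
Telescoping yields
$$(t-3)(t-4)\beta_k\le a^2\beta_{k_0}+16N(k-k_0)\le a^2e^{-2k_0/a}V^0+16N(k-k_0+a/2).$$
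Finally, $t-4\ge k-k_0+a/2$ and $\mathbb E\|E^k\|^2\le\Delta+\beta_k$. This proves (7). ∎

## Appendix D. Proofs of the Corollaries

**Corollary 1.** Here $b=0$ and $\tau=q/r$, so $\Delta=r\|\Sigma\|_{(q/r)}/\mu^2$. If $q<r$, then $\Delta=q\|\Sigma\|_{\rm op}/\mu^2$, and Proposition 2 applies with $(1-\tau)r=r-q$. If $q\ge r$, strong convexity gives $\|\arg\min f_0-x^*\|\le\|f_0'(x^*)\|/\mu_0=r\|\bar g\|/\mu_0$. ∎

**Corollary 2.** Run Algorithm 1 with $n=\lceil2m/3\rceil$, $\omega=1/m$ and $\Lambda=md\lambda^2/\mu^2$. It is well defined even if $r<n$.

Let $x_i^\circ=\arg\min F_i$ and $R=\sqrt d\lambda/\mu_w$, so that $\|x_i^\circ-x^*\|\le R$. Each worker also runs a private copy of (3) and (4), with $\omega=0$ and with the master's step replaced by the identity. Call its iterates $\ell_i^k$. For this single-worker problem, (6) holds trivially with $H=0$. Appendix C therefore gives $\mathbb E\|\ell_i^k-x_i^\circ\|^2=O(1/k)$.

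The output $\hat x_i^k$ is the projection of $x_i^k$ onto the ball of radius $R$ around $\ell_i^k$. This ball is within distance $\|\ell_i^k-x_i^\circ\|$ of $x^*$. Since projections are nonexpansive,
$$\|\hat x_i^k-x^*\|^2\le2\min\{\|x_i^k-x^*\|^2,\,4R^2\}+2\|\ell_i^k-x_i^\circ\|^2.\tag{13}$$
The master projects $x_0^k$ onto the ball of radius $m\sqrt d\lambda/\mu_0$ around $\arg\min f_0$, which contains $x^*$.

If $q\le m/3$, then $r\ge n$ and Theorem 1 applies. Since $r\Sigma/\mu^2\preceq\Lambda I$, we have $\Gamma\le\frac32qR^2$. Also $b^2\le r(q/m)^2R^2\le\frac14qR^2$. Hence $\Delta\le4qR^2$. The claims follow from (13) and from Proposition 2 with $\tau\le1/2$.

If $q>m/3$, then $r\le2\min\{q,r\}$, and (13) bounds the workers' error by $8rR^2+O(1/k)$. The master's error is at most $4m^2d\lambda^2/\mu_0^2\le36q^2d\lambda^2/\mu_0^2$. ∎

**Corollary 3.** Write $\Xi=\tilde\Xi+\bar\Xi$, where $\bar\Xi=\Xi\mathbf 1\mathbf 1^\top/r$. Then $\mathbb E\|\tilde\Xi\|^2\le\nu$, and independence gives $\mathbb E\|\bar\Xi\|^2\le\nu/r$. Inequality (6) holds for all centered matrices, so we may apply it to $H+\tilde\Xi$. This gives (11) with $b=0$, with $\bar\Xi$ in place of $\Xi$, and with $\|(H+\tilde\Xi)(H+\tilde\Xi)^\top\|_{(\tau)}$ in place of $\Gamma$.

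By (2), the map $A\mapsto\|AA^\top\|_{(\tau)}^{1/2}$ is a norm bounded by $\sqrt\tau\|A\|$. By Minkowski's inequality, the new $\Gamma$ has expectation at most $(\sqrt\Gamma+\sqrt{\tau\nu})^2$. Taking expectations gives (12) with the stated $\Delta$ and $N$, and Step 4 is unchanged. ∎

## Appendix E. Proof of Theorem 2

We use indistinguishable instances, as in [4, 5]. Given $p_1,\dots,p_m\in\mathbb R^d$, let
$$F_i(x)=\frac{\mu_w}2\|x\|^2-\langle p_i,x\rangle,\qquad f_0(x)=\frac{\mu_0}2\|x\|^2,$$
and let all $m$ workers follow the protocol. Any set $S$ of size $r$ may be the regular set, and the law of the outputs does not depend on which one it is. For that set, $x^*=\bar p_S/\mu$, where $\bar p_S$ is the mean of $(p_i)_{i\in S}$, and $\Sigma$ is the covariance of these vectors.

Workers not mentioned below get $p_i=0$. Let $(\sigma_l,e_l)$ be the ordered eigenpairs of $M$. Terms with $\sigma_l=0$ are omitted from all sums. Put $\tau=q/r$, and write $q=jr+c$ with $0\le c<r$.

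**(a)** Assign $-te_1$, $0$ and $te_1$ to groups of $q$, $r-q$ and $q$ workers, where $\tau(1-\tau)t^2=\sigma_1$. The middle group together with either outer group is a possible regular set. It has mean $\pm\tau te_1$ and covariance $\sigma_1e_1e_1^\top\preceq M$.

Averaged over these two instances, any output has squared error at least
$$\frac{\tau^2t^2}{\mu^2}=\frac q{r-q}\frac{\sigma_1}{\mu^2}=\frac{\Delta_M}{r-q}.$$
This applies, at every time, to the master and to each of the $r-q$ middle workers.

**(b)** Let $j'=\min\{j,r-1\}$ and $\ell=j'+1$. Then $\ell\le r$ and $\ell r\le m$. Choose orthonormal vectors $a_1,\dots,a_{j'}\in\mathbb R^\ell$ orthogonal to $\mathbf 1$, and put
$$z_s=\sum_{l\le j'}\sqrt{r\sigma_l}\,a_l(s)\,e_l,\qquad s=1,\dots,\ell.$$
Then $\sum_sz_s=0$ and $\frac1r\sum_sz_sz_s^\top\preceq M$.

For each unordered pair $\{s,t\}$, including $s=t$, create one worker with vector $z_s+z_t$. For each $s$, create $r-\ell$ further workers with vector $z_s$. This uses at most $\ell r$ workers. Let $S_s$ consist of the $\ell$ pairs containing $s$ and the $r-\ell$ further workers for $s$. It has mean $z_s$ and covariance $\frac1r\sum_tz_tz_t^\top\preceq M$.

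For $s\ne t$, worker $\{s,t\}$ belongs to both $S_s$ and $S_t$. Its errors in these two instances sum to at least $\|z_s-z_t\|^2/(2\mu^2)$. The workers' error, averaged over the $\ell$ instances, is therefore at least
$$\frac1{2\ell\mu^2}\sum_{s<t}\|z_s-z_t\|^2=\frac1{2\mu^2}\sum_s\|z_s\|^2=\frac{r\|M\|_{(j')}}{2\mu^2}.$$
The rank condition gives $\|M\|_{(j')}=\|M\|_{(j)}$. Since $j\ge\tau/2$, concavity gives $\|M\|_{(j)}\ge\frac12\|M\|_{(\tau)}$.

**(c)** First suppose $j+c<r$. Split the regular workers into nonempty groups $T_0,\dots,T_j$ and a further group $T$ of size $c$. Choose orthonormal vectors $a_1,\dots,a_j\in\mathbb R^r$ that are orthogonal to $\mathbf 1$, constant on each group, and zero on $T$.

If $c=0$, put $a_{j+1}=0$. Otherwise let $a_{j+1}$ be a unit vector orthogonal to $\mathbf 1$ that is constant on $T$ and constant on its complement. It is orthogonal to $a_1,\dots,a_j$, and $\sum_{i\notin T}a_{j+1}(i)^2=c/r$. Set
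$$p_i=\sum_{l\le j+1}\sqrt{r\sigma_l}\,a_l(i)\,e_l,\qquad i\in\mathcal R.$$
Then $x^*=0$ and $\Sigma\preceq M$.

The Byzantine workers complete each of $T_0,\dots,T_j$ to a set of $r$ workers with identical losses. This takes exactly $(j+1)r-(r-c)=q$ workers. Each completed set is a possible regular set with zero covariance. By hypothesis, $x_i^k\to p_i/\mu$ in mean square for every $i\in\mathcal R\setminus T$. The limiting error on the original instance is therefore at least
$$\frac1{\mu^2}\sum_{i\in\mathcal R\setminus T}\|p_i\|^2=\frac r{\mu^2}\Big(\sigma_1+\dots+\sigma_j+\frac cr\sigma_{j+1}\Big)=\Delta_M.$$

In general, apply this construction with $j'=\min\{j,r-1\}$ and $c'=\min\{c,r-1-j'\}$. It uses $q'=j'r+c'\le q$ Byzantine workers and gives the bound $r\|M\|_{(q'/r)}/\mu^2$. If $j\ge r-1$, this equals $\Delta_M$ by the rank condition. Otherwise $q-q'\le j\le q/r$, and by concavity the bound is at least $(1-1/r)\Delta_M$.

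**(d)** Assign $p$ and $-p$ to two disjoint groups of $r$ workers. The two instances have $\Sigma=0$, $x^*=\pm p/\mu$ and $\bar g=-\mu_0x^*/r$. Averaged over them, the master's error is at least $\|p\|^2/\mu^2=r^2\|\bar g\|^2/\mu_0^2$. Scaling $p$ gives any prescribed value of $\|\bar g\|$. ∎
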